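# Euclidean Distance Geometry from Polynomially Many Nearest Neighbors for Random Points in a Ball of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euclidean distance geometry (EDG) problem asks for $n$ points in $\mathbb R^r$ given some of their distances. Guarantees based on matrix completion assume that the measured pairs are random, whereas many instruments report only the shortest distances. For such data, the known exact recovery arguments rest on cliques and need exponentially many neighbors per point as $r$ grows. We show that polynomially many suffice. Let the points be drawn independently from a density on a ball that is within a factor $\Lambda$ of uniform. Suppose each point reports its exact distances to its $k\ge(2\Lambda r\log n)^C$ nearest neighbors, where $C$ is an absolute constant. Then, with probability at least $1-n^{-2}$, the true Gram matrix is the only feasible point of the standard semidefinite relaxation, and it can be approximated to any accuracy in polynomial time. The same holds on a union of equal balls with a connected set of centers, provided the neighborhood radius is at most $1/\sqrt r$ times their radius. The theorem covers regimes in which the graph has no clique on $r+1$ vertices. The proof builds a dual certificate on a thin spherical shell, using a Korn inequality with polynomial dependence on $r$ and a golfing scheme that resamples points rather than pairs.

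## 1 Introduction

A distance is often measurable only when it is short. NMR spectroscopy detects nearby protons, a wireless sensor ranges only to devices within reach, and a manifold learning method keeps only a nearest-neighbor graph. Recovering positions from partial distance information of this kind is the Euclidean distance geometry (EDG) problem.

Let $p_1,\dots,p_n\in\mathbb R^r$, and let $X$ be the Gram matrix of the centered points. The squared distances are $D_{ij}=X_{ii}+X_{jj}-2X_{ij}$, and we observe them for $(i,j)$ in a set $\Omega$. Dropping the rank constraint gives the semidefinite program

$$\text{find } Z\succeq0 \quad\text{such that}\quad Z\mathbf 1=0,\qquad Z_{ii}+Z_{jj}-2Z_{ij}=D_{ij}\quad\forall (i,j)\in\Omega. \tag{1}$$

The matrix $X$ is the only solution of (1) exactly when the measured distances determine the configuration up to isometry, even among configurations in higher dimensions. This property is called *universal rigidity*.

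When $\Omega$ is uniformly random and $X$ is incoherent, the sample complexity is polynomial in $r$. Tasissa and Lai [2] recover $X$ from $\mathcal O(nr\log^2n)$ distances by minimizing the trace in (1). Smith, Cai and Tasissa [1] give a Riemannian method that needs $nr^2$ distances up to logarithmic factors, for bounded coherence and condition number. They leave guarantees for nearest-neighbor sampling as future work.

Nearest-neighbor sampling is harder because $\Omega$ is a deterministic function of the unknown points. The available theory [3–6] locates cliques and joins them. A ball of half the measurement radius is a clique, but it holds only a $2^{-r}$ fraction of a point's neighbors. These arguments therefore need exponentially many neighbors in $r$. In this paper we remove the exponential dependence.

### 1.1 Contributions

1. **Recovery in every dimension.** For independent points whose density on a ball is within a factor $\Lambda$ of uniform, $(2\Lambda r\log n)^C$ nearest neighbors per point make (1) exact with high probability (Theorem 5.3). Non-convex domains are covered under the scale condition of Assumption 5.2.
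2. **Recovery without cliques.** For uniform points in a ball and $\sqrt{\log n}\ll r\le\log n/\log\log n$, polylogarithmically many neighbors suffice, although the graph has no clique on $r+1$ vertices (Proposition 5.6). Sequential lateration cannot start on such a graph.
3. **A certificate for geometric sampling.** We construct a dual certificate using only the independence of the points (Proposition 5.5).

The exponent $C$ is large, and we do not optimize it. The results concern the convex program, and our stability bound controls numerical precision rather than realistic noise.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(x,R)$ for a closed ball. The unit sphere of $\mathbb R^r$ is $\mathbb S$, with uniform probability measure $\mu$. We set $L=\log n$ and $J=I-\frac1n\mathbf1\mathbf1^\top$, with the size adjusted to the context. For vectors $u_1,u_2,\dots$ we write $u_{ij}=u_i-u_j$ and $\|u\|_\infty=\max_i|u_i|$.

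The letters $c,C$ denote positive absolute constants that may change from line to line. An event holds *w.h.p.* if its failure probability can be made at most $n^{-a}$, for any prescribed absolute $a$, by enlarging the absolute constants in the hypotheses. We take union bounds over $n^{\mathcal O(1)}$ such events without comment.

### 1.3 Organization

Section 2 gives background and Section 3 discusses related work. Section 4 describes the method, Section 5 states the guarantees, and Section 6 concludes. The full proofs are in Appendices A–D.

## 2 Background

### 2.1 Dual Basis Approach to EDG

As in [1, 2], let $w_{ij}=(e_i-e_j)(e_i-e_j)^\top$, so that $D_{ij}=\langle X,w_{ij}\rangle$. These matrices form a non-orthogonal basis of the symmetric matrices with zero row sums. Expanding in the dual basis gives $X=-\frac12JDJ$.

We call a set $V$ of indices **$A$-stable**, for $A\ge1$, if every $Z\succeq0$ satisfies

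$$\max_{i,j\in V}|\langle Z-X,w_{ij}\rangle|\le A\max_{(i,j)\in\Omega}|\langle Z-X,w_{ij}\rangle|. \tag{2}$$

Stability is invariant under rescaling and is preserved when pairs are added to $\Omega$.

### 2.2 Stresses and Forces

A *stress* is a vector $\omega\in\mathbb R^\Omega$, with $\omega_{ji}=\omega_{ij}$. Its stress matrix, force and row norm are

$$S(\omega)=\sum_{(i,j)\in\Omega}\omega_{ij}w_{ij},\qquad F(\omega)_i=\sum_j\omega_{ij}\,p_{ij},\qquad \|\omega\|_{\rm row}=\max_i\sum_j|\omega_{ij}|.$$

We have $\|S(\omega)\|\le2\|\omega\|_{\rm row}$. If $F(\omega)=0$, then $S(\omega)$ annihilates $\mathbf 1$ and the coordinate vectors of the configuration.

A *rigid field* is a map $\xi(x)=Qx+b$ with $Q$ skew-symmetric. A force $f=(f_i)$ is *balanced* if $\sum_i\langle f_i,\xi(p_i)\rangle=0$ for every rigid field. Every $F(\omega)$ is balanced, because

$$\sum_i\langle F(\omega)_i,u_i\rangle=\sum_{(i,j)\in\Omega}\omega_{ij}\langle p_{ij},u_{ij}\rangle.$$

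## 3 Related Work

### 3.1 Matrix Completion Approaches

The analyses in [1, 2] use independently sampled pairs. Our certificate adapts the golfing scheme of Gross [8], which also resembles the resampled initialization in [1]. Both use fresh pairs in each round. Here the pairs are fixed once the points are, so we use fresh points.

Value-dependent sampling is studied in [12] for the case in which the positive entries of a matrix are observed. The benign-landscape theorems for the squared stress in [15, 16] assume that all distances are known.

### 3.2 EDG from Local Distances

The closest result is that of Javanmard and Montanari [3]. For uniform points in the unit cube of fixed dimension, they prove exactness and noise stability of a semidefinite program when the measurement radius is at least $10\sqrt r(\log n/n)^{1/r}$. Up to polynomial factors in $r$, this corresponds to more than $41^r\log n$ neighbors. Their certificate is a sum over cliques. Lateration arguments [4–6] also begin with a clique. Approximate recovery of latent geometry from random geometric graphs is treated in [13, 14].

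Certifying universal rigidity by a positive semidefinite stress matrix is due to Connelly [7]. Extending a rigid set one vertex at a time is the lateration argument of [4, 5]. Nonlocal Korn inequalities appear in [11]; we need one on the sphere, for a thin range of edge lengths, with constants polynomial in $r$.

## 4 The Nearest-Neighbor Approach to EDG

From now on, $\Omega$ contains every pair in which one point is among the $k$ nearest neighbors of the other.

> **Algorithm 1 (Semidefinite recovery).**
> **Input:** $\Omega$, a tolerance $\Delta>0$, and values $\tilde D_{ij}$ with $|\tilde D_{ij}-D_{ij}|\le\Delta$ on $\Omega$.
> 1. Find $Z\succeq0$ with $Z\mathbf1=0$ and $|\langle Z,w_{ij}\rangle-\tilde D_{ij}|\le2\Delta$ for all $(i,j)\in\Omega$.
>
> **Output:** $Z$.

The algorithm is standard, and the difficulty is in its analysis. In high dimension, most edges at a vertex have the same length up to a factor $1+\mathcal O(1/r)$. A certificate must use this small variation. Indeed, if all edges had equal length, then $F(\omega)=0$ would imply $\sum\omega_{ij}=0$, so $S(\omega)$ would have trace zero and could not be both nonzero and positive semidefinite. Our stress is a derivative with respect to edge length, supported on this narrow range of lengths.

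## 5 Theoretical Analysis

**Assumption 5.1 (Distribution).** Let $\mathcal D=\mathcal C+B(0,R_0)\subset\mathbb R^r$, where $R_0>0$ and $\mathcal C$ is nonempty, compact and connected. The points are independent and have a common density on $\mathcal D$ that lies between $\Lambda^{-1}/\operatorname{vol}\mathcal D$ and $\Lambda/\operatorname{vol}\mathcal D$.

**Assumption 5.2 (Scale).** Define $\theta$ by $\operatorname{vol}B(0,\theta)=\frac kn\operatorname{vol}\mathcal D$. Either $\mathcal D$ is a ball, or $\theta\le R_0/\sqrt r$.

The density need not be smooth, and $\mathcal D$ may have holes. For a ball, Assumption 5.2 imposes no restriction. For other domains, it holds for large $n$ if $\operatorname{diam}\mathcal D/R_0$ is bounded, $k$ is polylogarithmic, and $r\le\log n/\log\log n$.

**Theorem 5.3 (Recovery Guarantee).** *There is an absolute constant $C$ with the following property. Let $r\ge1$ and $n\ge3$, let Assumptions 5.1 and 5.2 hold, and let*

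$$(2\Lambda r\log n)^C\le k<n.$$

*With probability at least $1-n^{-2}$, the set of all points is $n^{Crn}$-stable. In particular, $X$ is the only solution of (1).*

*Proof sketch.* We first prove stability for points near a sphere, in Proposition 5.5 below. The sphere is chosen small enough that edges subtend an angle of order at least $1/\sqrt r$, and large enough that a thin shell around it retains an inverse-polynomial fraction of the edges at its points. Stability then spreads inward by lateration, and across $\mathcal D$ through overlapping balls. See Appendix C. ∎

**Corollary 5.4 (Polynomial time).** *On the event of Theorem 5.3, suppose $\operatorname{diam}\mathcal D\le1$, and let $0<\varepsilon<1$ and $\Delta=\varepsilon n^{-Crn}/3$. Then Algorithm 1 recovers every squared distance to within $\varepsilon$. It can be implemented in time polynomial in $n$ and $\log(1/\varepsilon)$.*

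**Remark 1.** Rigidity of a generic configuration requires $rn-\binom{r+1}2$ edges, and the nearest-neighbor graph has at most $kn$. Hence $k\ge r/2$ is necessary when $n>r$.

The main step is the following proposition. Put $T=\lceil20\log_2n\rceil$.

**Proposition 5.5 (Stability of a thin shell).** *There are absolute constants $r_0,C_1$ with the following property. Let $r\ge r_0$ and $0\le t\le1-r_0/r$, and let $\tau=\mu\{x:\langle x,e_1\rangle\ge t\}$. Let $N=3Tm\le n$ with $m$ an integer. Let $(x_i,p_i)$, $i\le N$, be independent identically distributed pairs, with $x_i$ uniform on $\mathbb S$ and*

$$|p_i-x_i|\le\eta:=(rL)^{-C_1},\qquad N\tau\ge(rL)^{C_1}.$$

*If $\Omega$ contains all pairs with $\langle x_i,x_j\rangle\ge t$, then w.h.p. these $N$ points form an $n^C$-stable set.*

*Proof sketch.* On the whole sphere there is a stress with zero force and spectral gap $r^{-2}$ (Lemma A.1). Restricting it to the sample leaves a small force. A Korn inequality shows that bounded balanced forces on the sphere are produced by bounded stresses (Lemmas A.2 and A.3). We use this to halve the remaining force repeatedly, each time with a fresh layer of points. The total correction is smaller than the gap. See Appendix B. ∎

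The last result shows that lateration alone cannot give Theorem 5.3.

**Proposition 5.6 (Absence of cliques).** *Let the points be uniform in a ball, and let $\Omega$ be exactly the $k$-nearest-neighbor graph. If $C\log n\le k\le nr^{-r/2}$ and $r\ge C(\log k+\sqrt{\log n})$, then with probability at least $1-n^{-2}$ no $r+1$ vertices are pairwise adjacent.*

For large $n$, both results apply with polylogarithmic $k$ whenever $C\sqrt{\log n}\le r\le\log n/\log\log n$.

## 6 Conclusion and Future Work

For near-uniform random points in a ball, $n\cdot\operatorname{poly}(r,\log n)$ nearest-neighbor distances determine the configuration through a convex program. The exponential dependence on dimension in earlier guarantees comes from the use of cliques.

It remains open whether $k=r\operatorname{polylog}n$ suffices for all $r$, and whether the stability constant can be made polynomial. It would also be valuable to treat Gaussian and anisotropic clouds, and to prove a comparable guarantee for the Riemannian methods of [1].

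## Appendix A. Stresses on the Sphere

In Appendices A and B, the parameters $r,t,\tau$ are as in Proposition 5.5, and $r_0$ is a sufficiently large absolute constant. Integrals over $\mathbb S$ are with respect to $\mu$. Define

$$W(x,z)=\tau^{-1}\mathbf 1\{\langle x,z\rangle\ge t\},\qquad \varphi=\arccos t,\qquad I=[(1-\tfrac1r)\varphi,\varphi].$$

Then $\int W(x,z)\,dz=1$ and $\varphi\le\pi/2$. The length of $I$ is $\ell=\varphi/r\ge r^{-3/2}$.

The angle between two independent uniform points has density $a(\alpha)\propto\sin^{r-2}\alpha$. Concavity of the sine gives $a\ge a(\varphi)/e$ on $I$, while $\tau\le\varphi\,a(\varphi)$. Hence

$$a(\alpha)\ge\tau/5\qquad(\alpha\in I). \tag{3}$$

Concavity also shows that multiplying the angle of a cap by $\lambda\ge1$ multiplies its measure by at most $\lambda^{r-1}$.

We write $M=r^C$, with an exponent large enough for Lemmas A.1 and A.3.

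**Lemma A.1 (Stress kernel).** *There is a kernel $h(x,z)$, depending only on $\langle x,z\rangle$, with $|h|\le MW$ and the following spectrum. Its integral operator has eigenvalue $1$ on spherical harmonics of degrees $0$ and $1$. All its other eigenvalues have modulus at most $1-r^{-2}$.*

*Proof.* Let $P_j$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S$, normalized by $P_j(1)=1$. We use three standard facts [10, Ch. 2].

- A kernel depending only on $s=\langle x,z\rangle$ acts on degree $j$ by its integral against $P_j(s)$ under the law of $s$.
- $P_j(s)=\mathbb E(s+i\sqrt{1-s^2}\,Y)^j$, where $Y$ has density proportional to $(1-y^2)^{(r-4)/2}$ on $[-1,1]$.
- $P_j'=\frac{j(j+r-2)}{r-1}\tilde P_{j-1}$, where $\tilde P_{j-1}$ is the corresponding polynomial in dimension $r+2$.

The interval $\cos I$ has length at least $cr^{-2}$. Choose a $C^1$ probability density $\chi$ supported on it, with $|\chi|,|\chi'|\le r^C$. Let $h$ be $\chi(s)-((1-s)\chi(s))'$ divided by the density of $s$. By (3), $|h|\le MW$. Integration by parts shows that the eigenvalue on degree $j$ is $\int\chi G_j$, where

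$$G_j(s)=P_j(s)+(1-s)P_j'(s).$$

Clearly $G_0=G_1=1$. Fix $j\ge2$ and $s\in\cos I$, and put $\epsilon=1-s$. Then $r_0/(2r)\le\epsilon\le1$. It suffices to prove $|G_j(s)|\le1-c\epsilon^2$ with $c$ independent of $r_0$.

Let $b=(s^2+(1-s^2)Y^2)^{1/2}\in[s,1]$. The variable $|Y|$ is stochastically smaller in dimension $r+2$ than in dimension $r$. Therefore

$$|G_j(s)|\le\mathbb E\Big[b^j+j\epsilon b^{j-1}+\frac{j^2\epsilon}{r-1}b^{j-1}\Big].$$

Write $q=1-b=\epsilon(1-\zeta)$, with $0\le\zeta\le1$. Since $b^j+jqb^{j-1}=1-\Pr(\mathrm{Bin}(j,q)\ge2)$,

$$1-|G_j(s)|\ge\mathbb E\big[\Pr(\mathrm{Bin}(j,q)\ge2)-U\big],\qquad U=b^{j-1}\Big(j\epsilon\zeta+\frac{j^2\epsilon}{r-1}\Big).$$

We have $\zeta=(1+s)Y^2/(b+s)$ and $b\ge|Y|$, so $\zeta\le2Y^2/\max(|Y|,s)$. Recall that $\mathbb EY^2=1/(r-1)$. Treating $s\ge\frac12$ and $s<\frac12$ separately gives

$$\frac{\mathbb E\zeta}{\epsilon}+\frac1{\epsilon r}\le\frac C{\sqrt{r_0}}. \tag{4}$$

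In particular, $\Pr(\zeta\le\frac12)\ge\frac12$. Put $\beta=\min(1,j^2\epsilon^2)\ge\epsilon^2$.

On $\{\zeta\le\frac12\}$ we have $q\ge\epsilon/2$, so $\Pr(\mathrm{Bin}(j,q)\ge2)\ge c\beta$. On the same event,

$$U\le e^{-j\epsilon/4}(j\epsilon)^2\Big(\frac\zeta\epsilon+\frac2{\epsilon r}\Big)\le C\beta\Big(\frac\zeta\epsilon+\frac1{\epsilon r}\Big).$$

On $\{\zeta>\frac12\}$ we have $|Y|>\frac14$. Since $q\ge\epsilon(1-Y^2)/2$,

$$U\le2j^2\epsilon e^{-jq/2}\le\frac{C}{\epsilon(1-Y^2)^2}.$$

The explicit density of $Y$ shows that this event contributes at most $Ce^{-cr}/\epsilon$ to $\mathbb EU$. Combining these bounds with (4),

$$1-|G_j(s)|\ge\big(c-C/\sqrt{r_0}\big)\beta-Ce^{-cr}/\epsilon.$$

For large $r_0$, the right side is at least $c\epsilon^2$. ∎

For a vector field $u$ on $\mathbb S$, define its *strain* by $e_u(x,z)=\langle x-z,u(x)-u(z)\rangle$.

**Lemma A.2 (Korn inequality).** *For every integrable $u:\mathbb S\to\mathbb R^r$ there is a rigid field $\xi$ with*

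$$\int|u-\xi|\le r^C\iint|e_u|\,W.$$

*Proof.* **Step 1: a circle.** Identify the plane with $\mathbb C$. Let $v$ be an integrable field on the unit circle, with Fourier series $\sum_jc_je^{i(j+1)\psi}$. Let $e(\psi,\alpha)$ be its strain on the chord with endpoints at angles $\psi\pm\alpha/2$, and put

$$E=\int_I\int_0^{2\pi}|e(\psi,\alpha)|\,d\psi\,d\alpha.$$

After subtracting a rigid field, $c_{-1}=0$ and $c_0$ is real. The $j$-th Fourier coefficient of $e(\cdot,\alpha)$ is $2\sin(\alpha/2)g_j(\alpha)$, where

$$g_j(\alpha)=c_j\sin\tfrac{(j+1)\alpha}2-\overline{c_{-j}}\,\sin\tfrac{(j-1)\alpha}2.$$

Thus $\int_I|g_j|\le r^CE$. For $j=0,1$ this gives $|c_j|\le r^CE$. For $j\ge2$, use the identity

$$g_j(\alpha+2\beta)+g_j(\alpha-2\beta)-2\cos((j-1)\beta)\,g_j(\alpha)=-4c_j\sin(j\beta)\sin\beta\,\sin\tfrac{(j+1)\alpha}2.$$

Choose $\beta\in[\ell/16,\ell/8]$ with $|\sin j\beta|\ge c\ell$, and integrate the modulus over the middle half of $I$. This gives $|c_j|\le C\ell^{-4}\int_I|g_j|$. Using $\cos((j+1)\beta)$ in place of $\cos((j-1)\beta)$ bounds $c_{-j}$ in the same way. Hence $\sup_j|c_j|\le r^CE$.

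Now let $\chi$ be an even $C^2$ probability density supported on $I\cup(-I)$, with $C^2$ norm at most $r^C$. Regard $d=e^{i\psi}-e^{i(\psi+\alpha)}$ as a vector in $\mathbb R^2$. Then

$$\Big(\int\chi\,dd^\top d\alpha\Big)v(\psi)=\int\chi\,dd^\top v(\psi+\alpha)\,d\alpha+\int\chi\,d\,\langle d,v(\psi)-v(\psi+\alpha)\rangle\,d\alpha.$$

The matrix on the left has eigenvalues $\int\chi\sin^2\alpha$ and $\int\chi(1-\cos\alpha)^2$, both at least $r^{-C}$. The first term on the right pairs $v$ with a function whose Fourier coefficients are at most $r^C/(1+j^2)$, so it is at most $r^CE$. The second term has $L^1(d\psi)$ norm at most $r^CE$. Therefore $\|v\|_{L^1}\le r^CE$, and so

$$\int_0^{2\pi}|e(\psi,\alpha)|\,d\psi\le r^CE\qquad\text{for every }\alpha. \tag{5}$$

**Step 2: averaging over great circles.** Apply (5) on a uniformly random great circle, with $v$ the projection of $u$ onto its plane. The projection does not change the strain. Let $\bar e(\alpha)$ be the mean of $|e_u|$ over pairs at angle $\alpha$. We obtain $\bar e(\alpha)\le r^C\int_I\bar e$. By (3),

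$$\iint|e_u|\le r^C\iint|e_u|\,W. \tag{6}$$

**Step 3: all pairs.** Subtract a rigid field so that $\int u=0$ and $K=\int u(x)x^\top dx$ is symmetric. Centering $e_u$ in both variables gives

$$e^\circ(x,z)=-\langle x,u(z)\rangle-\langle z,u(x)\rangle,\qquad \iint|e^\circ|\le4\iint|e_u|.$$

Direct integration gives

$$\int e^\circ(x,z)\,z\,dz=-Kx-\frac{u(x)}r,\qquad \iint e^\circ(x,z)\,zx^\top=-\frac{2K}r.$$

The second identity bounds $\|K\|$, and the first then gives $\int|u|\le Cr^2\iint|e_u|$. Now apply (6). ∎

**Lemma A.3 (Producing a given force).**

*(a) For $x\in\mathbb S$ and $f\in\mathbb R^r$ there is a function $\sigma$ with $|\sigma(z)|\le M|f|W(x,z)$ and $\int\sigma(z)(x-z)\,dz=f$.*

*(b) Let $g:\mathbb S\to\mathbb R^r$ be bounded and orthogonal to every rigid field. There is a symmetric kernel $\sigma$ with $|\sigma|\le M\|g\|_\infty W$ and $\int\sigma(x,z)(x-z)\,dz=g(x)$ for almost every $x$.*

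*Proof.* (a) Let $\Sigma=\int W(x,z)(x-z)(x-z)^\top dz$. Its eigenvalues are the $W$-averages of $(1-\cos\alpha)^2$ and $\sin^2\alpha/(r-1)$. By (3), both are at least $r^{-C}$. Take $\sigma(z)=W(x,z)\langle x-z,\Sigma^{-1}f\rangle$.

(b) By Lemma A.2, the functional $e_u\mapsto\int\langle g,u\rangle$ is well defined on a subspace of $L^1(W\,d\mu\,d\mu)$ and has norm at most $r^C\|g\|_\infty$. Extend it by Hahn–Banach and symmetrize. This gives a symmetric $\sigma$ with the stated bound such that, for every $u$,

$$\int\langle g,u\rangle=\tfrac12\iint\sigma e_u=\int\Big\langle u(x),\int\sigma(x,z)(x-z)\,dz\Big\rangle dx.\qquad∎$$

## Appendix B. Proof of Proposition 5.5

Split the $N$ indices into three groups $V_1,V_2,V_3$ of size $n'=Tm$. Split each group into $T$ layers of size $m$. All stresses below are supported on pairs with $W(x_i,x_j)>0$.

### B.1 Concentration

Suppose $G:\mathbb S\to\mathbb R^r$ satisfies $|G|\le b\,W(z,\cdot)$ for some $z$. Bernstein's inequality in each coordinate shows that w.h.p. the average of $G$ over at least $m-1$ independent uniform points is within

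$$Cb\sqrt{rL/(m\tau)} \tag{7}$$

of its mean. The same holds for scalar $G$.

W.h.p. every layer $V$ also satisfies

$$\sum_{j\in V}W(z,x_j)\le8m\qquad\text{for all }z\in\mathbb S. \tag{8}$$

To see this, take a net of angular mesh $\varphi/r$, which has at most $e^{Cr\log r}$ points. A cap of angle $(1+1/r)\varphi$ has measure at most $e\tau$. It therefore contains $8m\tau$ points of $V$ with probability at most $e^{-cm\tau}$, and a union bound over the net gives (8).

By entrywise Hoeffding bounds and the smallness of $\eta$, w.h.p. the empirical covariance of the $p_i$ is at least $I/(2r)$.

Finally, we use a consequence of Oliveira's inequality [9, Lemma 1]. If $v_1,\dots,v_{n'}$ are independent and identically distributed, $|v_i|\le b$, and $\|\mathbb E\,vv^\top\|\le1$, then for $0<s\le1$,

$$\Pr\Big(\Big\|\frac1{n'}\sum_iv_iv_i^\top-\mathbb E\,vv^\top\Big\|>s\Big)\le4n'^2e^{-cn's^2/b^2}. \tag{9}$$

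The bound does not involve the dimension, so it extends to separable Hilbert spaces by finite-dimensional projection.

### B.2 Golfing with Fresh Points

**Lemma B.1.** *Let $f$ be a balanced force that is supported on two of the groups and is a function of the points in those groups. W.h.p. there is a stress $\omega$ with*

$$\|\omega\|_{\rm row}\le K\|f\|_\infty,\qquad\|F(\omega)-f\|_\infty\le n^{-20}\|f\|_\infty,\qquad K=CM^2T.$$

*Proof.* We use the layers of the third group one at a time, and show that each layer halves the remaining force.

Let $O$ be the set of indices exposed so far, and assume that (8) holds for its layers. Let $f$ now denote the remaining force. It is balanced, supported on $O$, and determined by the points of $O$. Normalize it so that $\|f\|_\infty=1$.

For $i\in O$, let $\sigma_i$ be given by Lemma A.3(a) for $x_i$ and $f_i$. Put

$$g(z)=\sum_{i\in O}\sigma_i(z)(z-x_i).$$

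By (8), $\|g\|_\infty\le16MN$. For a rigid field $\xi(z)=Qz+b$ we have $\langle z-x_i,\xi(z)\rangle=\langle z-x_i,\xi(x_i)\rangle$. Since $f$ is balanced,

$$\int\langle g,\xi\rangle=-\sum_i\langle f_i,\xi(x_i)\rangle=\sum_i\langle f_i,Q(p_i-x_i)\rangle\le N\eta\|Q\|.$$

Hence the $L^2$ projection $\bar g$ of $g$ onto the rigid fields has the form $Qz$, with $\|Q\|_F^2/r\le N\eta\|Q\|$. Thus $\|\bar g\|_\infty\le rN\eta$.

Apply Lemma A.3(b) to $\bar g-g$. This gives a kernel $\sigma$ with $|\sigma|\le17M^2NW$. We choose the one of least $L^2$ norm, so that the choice is measurable.

Now expose the next layer $V$, and define

$$\omega_{ij}=\frac{\sigma_i(x_j)}m\quad(i\in O,\ j\in V),\qquad\omega_{jj'}=\frac{\sigma(x_j,x_{j'})}{m(m-1)}\quad(j\ne j'\in V).$$

By (8) and $N/m=3T$, we have $\|\omega\|_{\rm row}\le CM^2T$.

First compute the force of $\omega$ with the $x_i$ in place of the $p_i$.

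- At $i\in O$, it is an average of $m$ independent terms with mean $f_i$.
- At $j\in V$, condition on $x_j$. The edges to $O$ contribute $g(x_j)/m$. The edges within $V$ contribute an average of $m-1$ independent terms with mean $(\bar g-g)(x_j)/m$. The total mean is $\bar g(x_j)/m$.

Passing from the $x_i$ to the $p_i$ changes each force by at most $2\eta\|\omega\|_{\rm row}$. By (7), w.h.p.

$$\|F(\omega)-f\|_\infty\le CM^2T\Big(\sqrt{\frac{rL}{m\tau}}+r\eta\Big)\le\frac12,$$

provided $C_1$ is large. The new remaining force $f-F(\omega)$ is balanced, supported on $O\cup V$, and determined by the points of $O\cup V$. Repeat the step $T$ times and add the stresses. Their row norms form a geometric series, and $2^{-T}\le n^{-20}$. ∎

**Lemma B.2 (Infinitesimal rigidity).** *W.h.p., for every $u\in(\mathbb R^r)^N$ there is a rigid field $\xi$ with*

$$\max_i|u_i-\xi(p_i)|\le n^3\max_{W(x_i,x_j)>0}|\langle p_{ij},u_{ij}\rangle|. \tag{10}$$

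*Consequently, every balanced force $f$ equals $F(\omega)$ for a stress with $\|\omega\|_1\le n^4\|f\|_\infty$.*

*Proof.* Let $P$ be the $N\times r$ matrix of centered points, and let $U$ have rows $u_i$. Subtract the least-squares rigid field, so that $U$ is centered and $P^\top U$ is symmetric. Then

$$-J\big(\langle p_{ij},u_{ij}\rangle\big)_{i,j}J=PU^\top+UP^\top.$$

The squared Frobenius norm of the right side is $2\|PU^\top\|_F^2+2\|P^\top U\|_F^2$, which is at least $(N/r)\|U\|_F^2$. Hence

$$\|u\|_\infty\le\sqrt{rN}\max_{i,j}|\langle p_{ij},u_{ij}\rangle|. \tag{11}$$

For each pair $i\ne j$, consider the force equal to $p_{ij}$ at $i$, equal to $-p_{ij}$ at $j$, and zero elsewhere. It is balanced, has norm at most $3$, and involves at most two groups. Apply Lemma B.1 to it and pair the result with $u$. This gives

$$|\langle p_{ij},u_{ij}\rangle|\le3KN\max_{W(x_a,x_b)>0}|\langle p_{ab},u_{ab}\rangle|+3Nn^{-20}\|u\|_\infty.$$

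Substitute this into (11) and absorb the last term. Since $6K\sqrt r\le N$ for large $C_1$, we obtain (10).

For balanced $f$, inequality (10) shows that $\sum_i\langle f_i,u_i\rangle$ is a linear functional of the edge strains $\langle p_{ij},u_{ij}\rangle$. Its norm with respect to the maximum norm is at most $n^4\|f\|_\infty$. An extension of the same norm is the required $\omega$. ∎

### B.3 The Certificate

For $a<b$, define a stress $\omega^{ab}$ by

$$\omega^{ab}_{ij}=\frac{h(x_i,x_j)}{2n'}\qquad(i\in V_a,\ j\in V_b),$$

and let $\omega^0=\omega^{12}+\omega^{13}+\omega^{23}$. Put

$$\delta=(rL)^C\big(\eta+(m\tau)^{-1/2}\big),$$

where the exponent does not depend on $C_1$. Lemma A.1 gives $\int h(x,z)\,dz=1$ and $\int h(x,z)(x-z)\,dz=0$. By (7) and (8), w.h.p.

$$\Big|\sum_j\omega^0_{ij}-1\Big|\le\delta\quad\text{for all }i,\qquad\|F(\omega^{ab})\|_\infty\le\delta. \tag{12}$$

Write $h=1+r\langle x,z\rangle+h^\perp$. The operator with kernel $h^\perp$ has norm at most $1-r^{-2}$. We claim that w.h.p.

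$$\big\|\big(h^\perp(x_i,x_j)/n'\big)_{i\in V_a,\,j\in V_b}\big\|\le1-r^{-2}+\delta. \tag{13}$$

First apply (9) to the functions $h^\perp(x_i,\cdot)\in L^2(\mu)$, $i\in V_a$, whose squared norms are at most $M^2/\tau$. It shows that their Gram matrix, divided by $n'$, has norm at most $(1-r^{-2})^2+\delta/4$. This normalized Gram matrix equals $\int v(z)v(z)^\top dz$, where

$$v(z)=\big(h^\perp(x_i,z)/\sqrt{n'}\big)_{i\in V_a}.$$

By (8), $|v(z)|^2\le16M^2/\tau+2(r+1)^2$. Condition on $V_a$ and apply (9) to the vectors $v(x_j)$, $j\in V_b$. The square of the norm in (13) is then at most $(1-r^{-2})^2+\delta/2$, which proves the claim.

Let $y\in\mathbb R^N$ satisfy $\sum_iy_i=0$ and $\sum_iy_ix_i=0$. Put $\Phi_a=\sum_{i\in V_a}y_i(1,\sqrt r\,x_i)$, so that $\Phi_1+\Phi_2+\Phi_3=0$. The part $1+r\langle x,z\rangle$ of $h$ contributes

$$\frac1{2n'}\sum_{a\ne b}\langle\Phi_a,\Phi_b\rangle=-\frac1{2n'}\sum_a|\Phi_a|^2\le0$$

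to $\sum_{i,j}\omega^0_{ij}y_iy_j$. By (13), the part $h^\perp$ contributes at most $(1-r^{-2}+\delta)|y|^2$. Together with (12), this gives

$$y^\top S(\omega^0)\,y\ge(r^{-2}-2\delta)|y|^2 \tag{14}$$

on a subspace of codimension at most $r+1$.

Each force $F(\omega^{ab})$ satisfies the hypotheses of Lemma B.1. Subtract the three resulting stresses from $\omega^0$. The force that remains is balanced and has norm at most $3n^{-20}\delta$, and Lemma B.2 removes it exactly. We obtain a stress $\omega$ with

$$F(\omega)=0,\qquad\|\omega-\omega^0\|_{\rm row}\le4K\delta.$$

Choose $C_1$ so large that $2\delta+8K\delta\le1/(2r^2)$. By (14), $S(\omega)$ has at least $N-r-1$ eigenvalues that are at least $1/(2r^2)$. It also annihilates the $(r+1)$-dimensional span of $\mathbf1$ and the columns of $P$. Let $\Pi$ be the projector onto the orthogonal complement of this span. Then

$$S(\omega)\succeq\frac{\Pi}{2r^2},\qquad\|\omega\|_1\le n^C. \tag{15}$$

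### B.4 Stability

Let $Z\succeq0$, restricted to these $N$ indices, and let $\Delta$ be its largest error on $\Omega$. Since $\langle S(\omega),PP^\top\rangle=0$, inequality (15) gives

$$\operatorname{tr}(\Pi Z\Pi)\le2r^2\langle S(\omega),Z-PP^\top\rangle\le n^C\Delta.$$

The matrix $\Pi Z\Pi$ is positive semidefinite, so $|\langle\Pi Z\Pi,w_{ij}\rangle|\le n^C\Delta$ for all pairs. The remaining part of the error has the form

$$Z-PP^\top-\Pi Z\Pi=PU^\top+UP^\top+\mathbf1b^\top+b\mathbf1^\top.$$

Its inner product with $w_{ij}$ is $2\langle p_{ij},u_{ij}\rangle$. This is at most $n^C\Delta$ in modulus on $\Omega$, and hence on all pairs by (10), after enlarging $C$. Proposition 5.5 follows. ∎

## Appendix C. Proof of Theorem 5.3

If $\mathcal D$ is a ball, we take $\mathcal C$ to be its center. Set $C_0=3\sqrt{r_0}$.

### C.1 Joining Stable Sets

**Lemma C.1.** *W.h.p. every $r+1$ points are affinely independent, and the barycentric coordinates of any point with respect to them have $\ell^1$ norm at most $H=n^{Cr}$.*

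*Proof.* Take a maximal $R_0$-separated subset of $\mathcal C$. It has at most $2^r\operatorname{vol}\mathcal D/\operatorname{vol}B(0,R_0)$ elements, and this is at most $2^rn$ by Assumption 5.2. The balls of radius $2R_0$ around its elements cover the connected set $\mathcal D$.

It follows that $\operatorname{diam}\mathcal D\le2^{r+2}nR_0$, and that a slab of half-width $\epsilon R_0$ has probability at most $\Lambda r4^r\epsilon$. Take $\epsilon=n^{-Cr}$ and a union bound over $n^{r+1}$ tuples. W.h.p. every point is at distance at least $\epsilon R_0$ from the hyperplane through any $r$ others. Each barycentric coordinate is a ratio of two distances to such a hyperplane, which gives the bound. ∎

We work on this event from now on.

**Lemma C.2.** *If two $A$-stable sets share $r+1$ points, their union is $10H^2A$-stable. The same holds for the union of an $A$-stable set and one vertex with $r+1$ neighbors in it.*

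*Proof.* Let $Z\succeq0$ have largest error $\Delta$ on $\Omega$, and put $E=Z-X$. If $y$ has zero sum and is supported in an $A$-stable set, then

$$|y^\top Ey|=\tfrac12\Big|\sum_{i,j}y_iy_j\langle E,w_{ij}\rangle\Big|\le\tfrac12\|y\|_1^2A\Delta. \tag{16}$$

Take $i$ in the first set and $j$ in the second. Let $\lambda_i,\lambda_j\in\mathbb R^n$ be their barycentric coordinate vectors with respect to the shared points. Put

$$a=e_i-\lambda_i,\qquad b=\lambda_j-e_j,\qquad d=\lambda_i-\lambda_j.$$

Then $e_i-e_j=a+b+d$ and $Xa=Xb=0$. Therefore

$$\langle E,w_{ij}\rangle=(a+d)^\top E(a+d)+(b+d)^\top E(b+d)-d^\top Ed+2a^\top Zb.$$

Since $Z\succeq0$, we have $|a^\top Zb|^2\le(a^\top Ea)(b^\top Eb)$. Each of $a,b,d,a+d,b+d$ has zero sum, has $\ell^1$ norm at most $2H$, and is supported in one of the two sets. So (16) proves the first claim.

For the second claim, the new vertex and its $r+1$ neighbors form an $A$-stable set. ∎

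### C.2 A Single Ball

**Lemma C.3.** *Let $B$ be the unit ball, with uniform probability measure $\nu$. Suppose that $n$ or $n-1$ independent points have a common law that dominates $\lambda\nu$. Let $\rho$ be a radial $1$-Lipschitz function on $B$ such that*

$$\rho\ge C_0/\sqrt r,\qquad\nu(B(x,\rho(x)))\ge\kappa\quad(x\in B),\qquad\lambda n\kappa\ge(2rL)^C.$$

*W.h.p., if $\Omega$ contains all pairs of points in $B$ with $|p_{ij}|\le\rho(p_i)$, then the points in $B$ form an $n^C(10H^2)^n$-stable set.*

*Proof.* If $r<2r_0$, then $\rho>2$ and these points form a clique. Assume $r\ge2r_0$, and take $\eta$ from Proposition 5.5. We may assume $\eta\le r^{-3}$.

**Step 1: lines.** Let $0<|x|=s\le1$, and write $\rho=\rho(x)$. Regard the direction of $x$ as upward. Consider a vertical line that meets $B(x,\rho)\cap B(0,s)$, at distance $a$ from the origin.

On this line, the top of $B(x,\rho)$ lies above the top of $B(0,s)$ by

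$$s-\sqrt{s^2-a^2}+\sqrt{\rho^2-a^2}\ \ge\ \frac{a^2}2+\sqrt{\rho^2-a^2}\ \ge\ \eta.$$

In particular, the top point of $B(0,s)$ on the line belongs to $B(x,\rho)$.

If $s\le1-\eta$, then the segment of length $\eta$ just above that point lies in both $B(x,\rho)$ and $B$. The line meets $B(0,s)$ in length at most $2$. Integrating over lines gives

$$\nu\big(B(x,\rho)\cap\{y:|y|>s\}\big)\ge\eta\kappa/3\qquad(s\le1-\eta). \tag{17}$$

Now let $s=1$, and define $\varphi_1$ by $2\sin(\varphi_1/2)=\min(\rho,\sqrt2)$. Every vertical line that meets $B(x,\rho)\cap B$ passes through the cap of angle $\varphi_1$ centered at $x$. So the volume of $B(x,\rho)\cap B$ is at most twice the area of this cap. The area of $\mathbb S$ is $r\operatorname{vol}B$, so the cap has $\mu$-measure at least $\kappa/(2r)$.

**Step 2: the shell.** Put $t=\cos((1-1/r)\varphi_1)$. Then $0\le t\le1-r_0/r$, and the corresponding cap measure satisfies $\tau\ge\kappa/(2er)$.

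Let $\mathcal A=\{y:1-\eta\le|y|\le1\}$. Two points of $\mathcal A$ whose directions have inner product at least $t$ are at distance at most

$$2\sin\big((1-\tfrac1r)\varphi_1/2\big)+2\eta\le2\sin(\varphi_1/2)-\eta.$$

Since $\rho$ is $1$-Lipschitz, such a pair belongs to $\Omega$.

By domination, we can mark the points independently so that each is marked with probability $\lambda\nu(\mathcal A)\ge\lambda\eta$, and marked points are uniform in $\mathcal A$. Let $N$ be the largest multiple of $3T$ not exceeding $\lambda n\eta/2$. Then $N\tau\ge(rL)^{C_1}$, and w.h.p. at least $N$ points are marked.

Condition on the marks. Apply Proposition 5.5 to the first $N$ marked points, with $x_i=p_i/|p_i|$. W.h.p. they form an $n^C$-stable set.

**Step 3: lateration.** Every other point of $\mathcal A$ has at least $\mathrm{Bin}(N,\tau)$ neighbors in this set, which is at least $r+1$ w.h.p. By (17) and the Chernoff bound, w.h.p. every point of $B\setminus\mathcal A$ has at least $r+1$ neighbors in $B$ of larger norm.

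Add the remaining points of $\mathcal A$, and then the other points of $B$ in order of decreasing norm. Lemma C.2 applies at each step. ∎

### C.3 The Whole Domain

We need one volume estimate. If $\theta'\le C_0R/\sqrt r$ and $|x|\le R$, then

$$\operatorname{vol}\big(B(x,\theta')\cap B(0,R)\big)\ge c\operatorname{vol}B(x,\theta'). \tag{18}$$

By monotonicity, it suffices to treat $|x|=R=\theta'\sqrt r/C_0$. If $r<C_0^2$, the intersection contains a ball of radius $R/2$, which is enough. Otherwise, it contains every $y\in B(x,\theta')$ with

$$\langle x-y,x/R\rangle\ge\frac{C_0\theta'}{2\sqrt r}.$$

These points make up a constant fraction of the ball, because a coordinate of the uniform unit ball has density comparable to $\sqrt r(1-y^2)^{(r-1)/2}$.

Define $\theta_1\le\theta$ by

$$\operatorname{vol}B(0,\theta_1)=\frac k{2\Lambda n}\operatorname{vol}\mathcal D.$$

**Case 1: $\theta_1>C_0R_0/\sqrt r$.** By Assumption 5.2, $\mathcal D$ is a ball, and we rescale it to the unit ball. Define $\rho(x)$ by

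$$\nu(B(x,\rho(x)))=\kappa:=\frac k{2\Lambda n}.$$

This function is radial, $1$-Lipschitz, and at least $\theta_1$. Given $p_i$, the expected number of other points within distance $\rho(p_i)$ is at most $k/2$. So w.h.p. all of them are among the $k$ nearest neighbors of $p_i$. Lemma C.3 with $\lambda=1/\Lambda$ proves the theorem in this case.

**Case 2: $\theta_1\le C_0R_0/\sqrt r$.** As in Case 1, w.h.p. all pairs at distance at most $\theta_1$ belong to $\Omega$. Put $R=\theta_1\sqrt r/C_0\le R_0$. Then $\mathcal D=\mathcal C'+B(0,R)$, where $\mathcal C'=\mathcal C+B(0,R_0-R)$ is connected.

Fix $z\in\mathcal C'$ and rescale $B(z,R)$ to the unit ball. Lemma C.3 applies with $\rho\equiv C_0/\sqrt r$, because (18) gives $\lambda n\kappa\ge ck/\Lambda^2$. So w.h.p. the points in $B(z,R)$ form an $n^C(10H^2)^n$-stable set.

Let $\mathcal N$ be a maximal $(R/4)$-separated subset of $\mathcal C'$. Comparing volumes,

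$$|\mathcal N|\le\frac{2\Lambda n}k\Big(\frac{8C_0}{\sqrt r}\Big)^r\le Cn.$$

Join two elements of $\mathcal N$ when their distance is at most $R/2$. The resulting graph is connected because $\mathcal C'$ is.

Two balls of radius $R$ whose centers lie in $\mathcal C'$ at distance at most $R/2$ share a ball of radius $3R/4$. The expected number of points in it is at least

$$\frac k{2\Lambda^2}\Big(\frac{3\sqrt r}{4C_0}\Big)^r\ge\frac{ck}{\Lambda^2},$$

so w.h.p. it contains $r+1$ points. Lemma C.2 therefore joins the sets belonging to all $z\in\mathcal N$.

It remains to attach each point $p_i$. Condition on $p_i$, and choose $z\in\mathcal C'$ with $p_i\in B(z,R)$. Apply Lemma C.3 to the other $n-1$ points in this ball. W.h.p. they form a stable set that shares $r+1$ points with a ball centered in $\mathcal N$. By (18), w.h.p. this set also contains $r+1$ neighbors of $p_i$. Two more applications of Lemma C.2 attach $p_i$.

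In total we have used $\mathcal O(n)$ joining steps, each costing a factor $10H^2=n^{\mathcal O(r)}$. Hence the set of all points is $n^{Crn}$-stable.

Finally, any solution $Z$ of (1) has zero error on $\Omega$, and so has the same squared distances as $X$. Both matrices are centered, so $Z=X$. ∎

## Appendix D. Miscellaneous Results

**Proof of Corollary 5.4.** A feasible $Z$ has error at most $3\Delta$ on $\Omega$. By Theorem 5.3, it has error at most $\varepsilon$ on all pairs. In particular, the feasible set lies in $\{Z\succeq0:\operatorname{tr}Z\le n\}$.

Within the space of centered symmetric matrices, the feasible set contains the Frobenius ball of radius $\Delta/4$ around $X+\frac\Delta4J$. The ellipsoid method [17] therefore finds a feasible point in time polynomial in $n$ and $\log(1/\Delta)$. Since $r\le n$, this is polynomial in $n$ and $\log(1/\varepsilon)$. ∎

**Proof of Proposition 5.6.** Rescale to the unit ball, so that $\theta=(k/n)^{1/r}\le1/\sqrt r$. By (18), the expected number of points within distance $1.1\theta$ of a given point is at least $c\,1.1^rk\ge2k$. So w.h.p. every edge has length at most $1.1\theta$.

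By Jung's theorem, every clique then lies in a ball of radius $0.78\theta$. Given one vertex of the clique, the center of this ball is within $0.02\theta$ of one of at most $100^r$ net points. The other $r$ vertices then lie in a ball of radius $0.8\theta$, which has probability at most $0.8^rk/n$.

The expected number of $(r+1)$-tuples of this kind is therefore at most

$$n\,100^r\,(0.8^rk)^r.$$

This is at most $n^{-3}$ when $r\ge C(\log k+\sqrt{\log n})$. ∎
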